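# A Short Proof of the Generalization Bound for *k*-Partite Ranking

Claude

*Autonomous unpublished manuscript*

## Abstract

Rajaram and Agarwal bounded the generalization error of a $k$-partite ranking algorithm in terms of the rank-shatter coefficients of its function class. We give a short, self-contained proof of their theorem, with better constants. The proof rests on one observation: when instances are swapped between two samples, the difference of the two empirical ranking errors is exactly linear in the signs that record the swaps. As a result, the argument needs no variance estimate, bounded-differences inequality, or decomposition into independent blocks. Its only tools are the inequalities of Jensen and Markov and the bound $\cosh u\le e^{u^2/2}$.

## 1 Introduction

Suppose a film club has graded $M$ films on a scale from 1 to $k$, and uses these grades to learn an ordering of its whole catalogue. The club can count how many pairs of graded films the ordering gets backwards. How much does this count say about films it has not yet seen?

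There are two difficulties. The ordering was chosen using the very films on which it is tested. Moreover, each film takes part in many pairs, so the count is a sum of dependent terms. Rajaram and Agarwal [9] answered the question for possibly infinite classes of ranking functions. Their Theorem 2, the main result of that paper, is the theorem we reprove.

The proof in [9] is deferred to a report, which we have not seen, and is described there as following the bipartite proof of Agarwal et al. [1]. The bipartite proof meets the first difficulty with the ghost sample of Vapnik and Chervonenkis [13], and then meets the second difficulty twice. To introduce the ghost sample, it combines Chebyshev's inequality with a variance bound for functions with bounded differences. To control the random swaps between the two samples, it invokes McDiarmid's inequality [7], which rests on a martingale argument.

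Later work handles the dependence in other ways. One can split the pairs into independent blocks [12, 3, 2]. However, the multi-sample bound obtained this way in [2] is governed by the size of the smallest class, whereas the bound of [9] can tend to zero even when a class has a single member. Maurer and Pontil [5] symmetrize nonlinear statistics by an induction and Slepian's lemma, under Lipschitz conditions that the ranking loss does not satisfy. Steinke and Zakynthinou [10] treat nonlinear losses, including the bipartite ranking error, through bounded differences and conditional mutual information.

Does the dependence need a tool of its own? We show that it does not. As a function of the swap signs, the empirical error is a polynomial of degree two. The error on the ghost sample is the same polynomial at the opposite signs, so the quadratic terms cancel in the difference. What remains is a sum of independent signs, just as in classification.

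The ingredients are familiar. The same cancellation makes antithetic estimates of Shapley values exact for interactions of order two [6]; see also [4]. Symmetrizing by Jensen's inequality and then replacing a maximum by a sum is standard for sample means (see [11], and [8] for a recent use), and this is the source of the improved constants. Our contribution is to use the cancellation to carry that argument over to ranking. We have not found this step in earlier proofs.

Section 2 recalls the ranking errors of [9]. Section 3 states and proves the bound.

## 2 *k*-Partite Ranking Error

Let $\mathcal X$ be an instance space and $\mathcal Y=\{1,\dots,k\}$. A sample $S=((x_1,y_1),\dots,(x_M,y_M))$ consists of independent draws from a distribution $\mathcal D$ on $\mathcal X\times\mathcal Y$, and $S_Y$ denotes its sequence of ratings. Write $\mathcal D_l$ for the law of $x$ given $y=l$. Given $S_Y=\mathbf y$, the instances are independent, with $x_i\sim\mathcal D_{y_i}$.

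For $\mathbf y\in\mathcal Y^M$, let $n_l$ be the number of entries equal to $l$, and put

$$\rho_l(\mathbf y)=\frac{n_l}{M},\qquad C(\mathbf y)=\sum_{l<m}n_ln_m .$$

The errors below are defined only when $C(\mathbf y)>0$, so nothing is asserted about samples whose ratings are all equal. For $f:\mathcal X\to\mathbb R$, let

$$\lambda(f,x,x')=\mathbf I_{\{f(x)<f(x')\}}+\tfrac12\,\mathbf I_{\{f(x)=f(x')\}} .$$

**Definition 1 (Empirical error [9]).** Let $\alpha\ge0$. Put $w_{ij}=|y_i-y_j|^\alpha/C(S_Y)$ if $y_i\ne y_j$, and $w_{ij}=0$ otherwise. The empirical error of $f$ on $S$ is

$$\widehat R_\alpha(f;S)=\sum_{(i,j):\,y_i<y_j}w_{ij}\,\lambda(f,x_j,x_i).$$

**Definition 2 (Expected error [9]).** For a probability vector $\boldsymbol\rho$, put $\gamma(\boldsymbol\rho)=\sum_{l<m}\rho_l\rho_m$. The expected error of $f$ at $\boldsymbol\rho$ is

$$R_\alpha(f;\boldsymbol\rho)=\frac1{\gamma(\boldsymbol\rho)}\sum_{l<m}\rho_l\rho_m\,(m-l)^\alpha\;\mathbf E_{x\sim\mathcal D_l,\,x'\sim\mathcal D_m}\,\lambda(f,x',x).$$

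Since $\gamma(\boldsymbol\rho(\mathbf y))=C(\mathbf y)/M^2$, and $n_ln_m$ pairs carry the ratings $(l,m)$, every fixed $f$ satisfies

$$\mathbf E\big[\widehat R_\alpha(f;S)\mid S_Y=\mathbf y\big]=R_\alpha(f;\boldsymbol\rho(\mathbf y)).\tag{1}$$

**Definition 3 (Weighted degrees).** For a rating sequence $\mathbf y$, put $c_i=\sum_jw_{ij}$ and $V(\mathbf y)=\sum_ic_i^2$.

The bound of [9] is written using $C_{l,\alpha}(\mathbf y)=\sum_{m\ne l}|m-l|^\alpha\rho_m(\mathbf y)/\gamma(\boldsymbol\rho(\mathbf y))$. If $y_i=l$, then $c_i=C_{l,\alpha}(\mathbf y)/M$, and therefore

$$V(\mathbf y)=\frac1M\sum_{l=1}^k\rho_l(\mathbf y)\,\big(C_{l,\alpha}(\mathbf y)\big)^2.\tag{2}$$

## 3 Generalization Bound

The size of a function class is measured by the number of ways in which it can compare instances from different groups.

**Definition 4 (Rank-shatter coefficient [9]).** Given groups $\mathbf x^{(l)}\in\mathcal X^{n_l}$ for $l=1,\dots,k$, the *rank matrices* of $f$ are

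$$\Big(\lambda\big(f,x^{(m)}_j,x^{(l)}_i\big)\Big)_{i\le n_l,\ j\le n_m},\qquad 1\le l<m\le k .$$

The coefficient $r(\mathcal F,n_1,\dots,n_k)$ is the maximum, over all choices of the groups, of the number of distinct families of rank matrices produced by functions $f\in\mathcal F$.¹

We abbreviate $r(\mathbf y)=r(\mathcal F,2n_1,\dots,2n_k)$. As usual, ranking functions and the learning map $(S,x)\mapsto f_S(x)$ are assumed measurable.

**Theorem 1.** *Let $\mathcal F$ be any class of real-valued functions on $\mathcal X$, and let an algorithm map each sample $S$ to some $f_S\in\mathcal F$. Let $\alpha\ge0$ and $0<\delta\le1$. For every $\mathcal D$, with probability at least $1-\delta$ over $S\sim\mathcal D^M$,*

$$\Big|\widehat R_\alpha(f_S;S)-R_\alpha(f_S;\boldsymbol\rho(S_Y))\Big|<\sqrt{2\,V(S_Y)\Big(\ln r(S_Y)+\ln\frac2\delta\Big)} .$$

By Eq. (2), Theorem 2 of [9] is this statement with the larger right-hand side $\sqrt{8V(S_Y)(\ln r(S_Y)+\ln(4/\delta))}$. Theorem 1 thus implies it in full, with a bound less than half as large.

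It suffices to prove the theorem conditionally on $S_Y=\mathbf y$. Fix $\mathbf y$, and write $V=V(\mathbf y)>0$ and $r=r(\mathbf y)$. For each $i$, draw two instances $x_i^{+1},x_i^{-1}$ from $\mathcal D_{y_i}$, all independently, and call the collection of $2M$ instances $Z$. A sign vector $\sigma\in\{\pm1\}^M$ selects the sample $S^\sigma=((x_i^{\sigma_i},y_i))_{i\le M}$, and leaves over the ghost sample $S^{-\sigma}$. Define

$$G_f(\sigma)=\widehat R_\alpha(f;S^\sigma)-\widehat R_\alpha(f;S^{-\sigma}).$$

**Lemma 1 (Linearity).** *For every $Z$, the set $\{G_f:f\in\mathcal F\}$ contains at most $r$ functions. Each has the form $\sigma\mapsto a\cdot\sigma$, where $|a_i|\le c_i$ for all $i$.*

*Proof.* Group the instances of $Z$ by rating, so that group $l$ has size $2n_l$. The rank matrices of $f$ on these groups determine $G_f$, which gives the count.

A pair $(i,j)$ with $y_i<y_j$ contributes $w_{ij}\,g(\sigma_i,\sigma_j)$ to $G_f(\sigma)$, where

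$$g(u,v)=\lambda(f,x_j^{v},x_i^{u})-\lambda(f,x_j^{-v},x_i^{-u})\in[-1,1].$$

For $u,v\in\{\pm1\}$ we have

$$g(u,v)=\frac{g(1,1)+g(1,-1)}2\,u+\frac{g(1,1)-g(1,-1)}2\,v,\tag{3}$$

because the two sides agree at $u=1$, and both change sign when $(u,v)$ is negated. Both coefficients lie in $[-1,1]$. Summing over the pairs gives $G_f(\sigma)=a\cdot\sigma$ with $|a_i|\le\sum_jw_{ij}=c_i$. ∎

*Proof of Theorem 1.* Let $\Delta(S)=\widehat R_\alpha(f_S;S)-R_\alpha(f_S;\boldsymbol\rho(\mathbf y))$, write $f_\sigma=f_{S^\sigma}$, and let $t>0$.

For each fixed $\sigma$, the samples $S^\sigma$ and $S^{-\sigma}$ are independent copies of $S$. Hence Eq. (1) gives $\mathbf E[G_{f_\sigma}(\sigma)\mid S^\sigma]=\Delta(S^\sigma)$. Applying Jensen's inequality and then averaging over uniform $\sigma$, we get

$$\mathbf E\cosh\big(t\Delta(S)\big)\le\mathbf E_Z\,\mathbf E_\sigma\cosh\big(tG_{f_\sigma}(\sigma)\big).\tag{4}$$

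Now fix $Z$, and let $A$ be the set of at most $r$ coefficient vectors from Lemma 1. This set does not depend on $\sigma$, so

$$\mathbf E_\sigma\cosh\big(tG_{f_\sigma}(\sigma)\big)\le\sum_{a\in A}\mathbf E_\sigma\cosh(t\,a\cdot\sigma)=\sum_{a\in A}\prod_{i=1}^M\cosh(ta_i)\le r\,e^{t^2V/2}.\tag{5}$$

The first step bounds one positive term by the whole sum. The second uses the independence of the signs, and the third uses $\cosh u\le e^{u^2/2}$ and $|a_i|\le c_i$.

For $\varepsilon>0$, Markov's inequality with $t=\varepsilon/V$ now yields

$$\mathbf P\big\{|\Delta(S)|\ge\varepsilon\big\}\le\frac{r\,e^{t^2V/2}}{\cosh(t\varepsilon)}\le2r\,e^{t^2V/2-t\varepsilon}=2r\,e^{-\varepsilon^2/(2V)}.$$

The right-hand side equals $\delta$ at $\varepsilon=\sqrt{2V\ln(2r/\delta)}$. Averaging over $\mathbf y$ completes the proof. ∎

The proof also gives uniform convergence over $\mathcal F$, whenever the suprema involved are measurable. Indeed, Eq. (4) remains valid with the learned function replaced by a supremum over $f$ inside both expectations, and the sum in Eq. (5) dominates that supremum.

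## 4 Conclusion

We have proved the rank-shatter bound of Rajaram and Agarwal for every $k$, $\alpha$ and class skew, with the constants 8 and 4 both replaced by 2. The dependence between pairs is handled entirely by Eq. (3), which says that an odd function of two signs is linear. The argument used only that $\lambda$ takes values in $[0,1]$ and that the weights are nonnegative, so it applies to other weighted pairwise losses with the corresponding count of loss patterns. It does not extend directly to losses on triples of instances, since a cubic term survives the subtraction.

---

¹ In [9] the family of rank matrices is written as a set. Its members must be understood to carry their indices $(l,m)$, since otherwise the theorem of [9] would be false. To see this, take $\alpha=0$ and $k\gg M^2$, let $x\in[0,1]$ and $y\in\mathcal Y$ be independent and uniform, and let $\mathcal F$ contain all measurable functions. With high probability all ratings in the sample are distinct. Then $V=4/M$ and every nonempty matrix is $2\times2$, so there are at most $2^{81}$ unindexed sets, and the bound would tend to 0 as $M$ grows. Yet every $f$ has expected error $1/2$, while memorizing the sample gives empirical error 0.

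## References

[1] S. Agarwal, T. Graepel, R. Herbrich, S. Har-Peled, and D. Roth. Generalization bounds for the area under the ROC curve. *Journal of Machine Learning Research*, 6:393–425, 2005.

[2] S. Clémençon, A. Bellet, and I. Colin. Scaling-up empirical risk minimization: optimization of incomplete U-statistics. arXiv:1501.02629, 2015.

[3] S. Clémençon, G. Lugosi, and N. Vayatis. Ranking and empirical minimization of U-statistics. *Annals of Statistics*, 36:844–874, 2008.

[4] F. Fumagalli, L. Butler, J. S. Kang, K. Ramchandran, and R. T. Witter. An odd estimator for Shapley values. arXiv:2602.01399, 2026.

[5] A. Maurer and M. Pontil. Uniform concentration and symmetrization for weak interactions. arXiv:1902.01911, 2019.

[6] M. Mayer and M. V. Wüthrich. Shapley values: paired-sampling approximations. arXiv:2508.12947, 2025.

[7] C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics 1989*, pages 148–188. Cambridge University Press, 1989.

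[8] F. Portier. A uniform relative deviation inequality for VC-subgraph classes. arXiv:2607.11719, 2026.

[9] S. Rajaram and S. Agarwal. Generalization bounds for $k$-partite ranking. In *NIPS Workshop on Learning to Rank*, 2005.

[10] T. Steinke and L. Zakynthinou. Reasoning about generalization via conditional mutual information. arXiv:2001.09122, 2020.

[11] A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

[12] N. Usunier, M.-R. Amini, and P. Gallinari. Generalization error bounds for classifiers trained with interdependent data. In *Advances in Neural Information Processing Systems 18*, 2005.

[13] V. N. Vapnik and A. Ya. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and Its Applications*, 16:264–280, 1971.
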